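\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\Dt}{\Delta t}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\fl}{\operatorname{fl}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bd}{\bm{d}}
\newcommand{\be}{\bm{e}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bg}{\bm{g}}
\newcommand{\br}{\bm{r}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
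\newcommand{\by}{\bm{y}}
\newcommand{\hby}{\hat{\bm{y}}}
\newcommand{\hD}{\hat D}
\newcommand{\hK}{\hat K}
\newcommand{\hL}{\hat L}
\newcommand{\barm}{\bar m}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Explicit stabilized methods for diffusion problems in fixed low precision: quadratic stability for arbitrarily many stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Croci and Rosilho de Souza proposed to compute almost all stages of an explicit stabilized method in low precision. Their error bounds deteriorate once the number of stages $s$ exceeds $u^{-1/2}$, where $u$ is the roundoff unit, and they left stability open. We construct methods for which the required precision does not depend on $s$. We consider diffusion operators assembled from small, well-conditioned element matrices. These matrices and their operands are rounded to low precision, while vector operations and one evaluation of the right-hand side per step are taken to be exact. The element products are either accumulated exactly or rounded stochastically; in the second case our results hold in expectation. For gradient flows whose Hessian is bounded by the diffusion operator, we prove that a first-order scheme dissipates the energy on a stability interval proportional to $s^2$, for all large $s$. For each $\epsilon>0$ there is a precision, independent of $s$ and of the mesh size, at which the interval is $(2-\epsilon)s^2$. The optimum in exact arithmetic is $2s^2$. For Lipschitz semilinear problems and every order $p$ we also construct a multistep scheme with one high-precision evaluation per step and $s$ proportional to the square root of the stiffness. At a precision that depends only on $p$ and on the elements, it converges with order $p$ for smooth solutions, uniformly in the stiffness. If the products are instead accumulated with round-to-nearest and roundoff unit $u_a$, the results hold for $s$ up to a multiple of $u_a^{-2}$.
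\end{abstract}

\noindent\textbf{Keywords:} explicit stabilized methods, mixed precision, internal stability, energy dissipation, error feedback, stochastic rounding.

\noindent\textbf{MSC:} 65L04, 65L06, 65L20, 65M12, 65G50.

\section{Introduction}\label{sec:intro}

Current processors multiply small dense matrices much faster in half precision than in double precision. A time integrator can profit from this only if it tolerates relative errors of about $10^{-3}$ in most of its operations. For stiff problems this is delicate, because the slow dynamics is governed by eigenvalues that lie far below the rounding errors of the operator.

In this paper we study gradient flows and semilinear problems,
\begin{align}
\by'&=\bff(\by)=-M^{-1}\nabla\En(\by),\label{eq:gf}\\
\by'&=\bff(t,\by)=-M^{-1}K\by+\bm F(t,\by),\label{eq:semi}
\end{align}
that come from the space discretization of parabolic equations. Here $M$ is a positive diagonal mass matrix and $K$ is a symmetric positive semidefinite stiffness matrix. In \eqref{eq:gf}, $K$ bounds the Hessian of the energy $\En$ from above. We denote by $\rho$ the spectral radius of $L=M^{-1}K$.

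A consistent explicit Runge--Kutta method with $s$ stages cannot be stable on an interval longer than $\Dt\rho\le 2s^2$. Runge--Kutta--Chebyshev (RKC) methods come arbitrarily close to this bound \cite{HS80,VHS90,HW96}. Croci and Rosilho de Souza \cite{CR22} observed that an RKC method of order $p=1,2$ keeps its order when $p$ evaluations of $\bff$ per step are done in high precision and all others in low precision. Their bound on the internal errors is of moderate size when $s^2u=O(1)$, which in bfloat16 means $s$ of about $16$, although their experiments were stable up to $s=512$. They ended with two open problems: a stability theory that copes with the loss of smoothness and of spectral structure caused by rounding, and stable order-preserving schemes of high order.

Mixed-precision implicit Runge--Kutta methods and their stability are studied in \cite{Gra22,BGG22,DGG26}. For stabilized methods, the recent paper \cite{SC26} leaves the order-preserving implementation at high order unaddressed. We know of no stability result that is uniform in $s$ at fixed precision, and there is a reason to doubt that one exists. Vasin and Gasnikov \cite{VG26} showed that arbitrary gradient errors of any fixed relative size destroy the square-root complexity of accelerated linear-span methods, already for quadratics.

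We show that rounding errors can be arranged so that this obstruction does not arise. We assume that $K=G^TDG$, where $G$ takes differences and $D$ is block diagonal with small, well-conditioned blocks. Only the products with $D$ are done in low precision. As in \cite{CR22}, high-precision operations are treated as exact. If the block products are accumulated exactly, the following results are deterministic. If they are rounded stochastically, the results hold in expectation.
\begin{enumerate}[label=\roman*)]
\item A modified Chebyshev recurrence is internally stable with a constant that does not depend on $s$ (Theorem~\ref{thm:internal}).
\item The resulting one-step scheme dissipates the energy of \eqref{eq:gf} for $\Dt\rho\le\beta s^2$ and all large $s$. The constant $\beta>0$ depends only on the format and on the size and conditioning of the blocks, and it tends to the optimal value $2$ as $u\to0$ (Theorem~\ref{thm:energy} and Corollary~\ref{cor:interval}). If the Hessian is also bounded below by a multiple of $K$, the error is $O(\Dt^{1/2})$, uniformly in time and in $\rho$, with no smoothness assumption on the solution (Theorem~\ref{thm:conv}).
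\item For \eqref{eq:semi} with Lipschitz $\bm F$ and for every $p$, a multistep scheme with one high-precision evaluation and $O(1+\sqrt{\Dt\rho})$ low-precision products per step converges with order $p$, uniformly in $\rho$. It needs a smooth solution, accurate starting values, and $u$ below a threshold that depends on $p$ and on the blocks (Theorem~\ref{thm:multi}).
\end{enumerate}
With round-to-nearest accumulation the same proofs work for $s$ up to a multiple of $u_a^{-2}$. These results answer both questions of \cite{CR22} for this class of operators, by means of a modified scheme. Some modification is necessary, since the original scheme can be unstable for large $s$ (Proposition~\ref{prop:obstr}).

The ingredients have precedents. Croci and Giles \cite{CG23} evaluate the discrete Laplacian through differences to reduce rounding errors, and element-wise spectral equivalence is standard in preconditioning \cite{BHV08}. Carrying a rounding error over to the next operand is the error feedback of sigma--delta quantization \cite{DD03}, which is also used in optimization \cite{KRSJ19}, including with momentum \cite{LKH22}. Our damping term is Nesterov's look-ahead \cite{Nes83}, or Hessian-driven damping \cite{AABR02}. Acceleration on quadratics under multiplicative noise is analyzed in \cite{JKK18}, and frequency-domain estimates for inexact iterations appear in \cite{Gan22,Yar25}. The multistep scheme is an incomplete iteration, in the sense of \cite{DDE79,BPST89}, for an implicit--explicit method \cite{ACM98}. What is new is the stage-uniform estimate that these devices give when combined, and its consequences for time stepping.

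Section~\ref{sec:prelim} fixes the arithmetic and recalls the mixed-precision RKC scheme. Section~\ref{sec:main} introduces and analyzes the one-step scheme, and Section~\ref{sec:multi} treats higher orders. Section~\ref{sec:concl} contains our conclusions. Three elementary lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Floating-point model and operators in conservation form}

We write $\fl$ for rounding to the nearest low-precision number, so that $|\fl(x)-x|\le u|x|$. Stochastic rounding returns one of the two neighbours of $x$ at random, with mean $x$ and relative error at most $2u$ \cite{CHM21}. Absolute values of vectors and matrices are entrywise. We set $\langle\bv,\bw\rangle=\bv^TM\bw$, $\|\bv\|^2=\langle\bv,\bv\rangle$, and $\|\bv\|_B^2=\bv^TB\bv$ for a positive semidefinite matrix $B$. The following two assumptions hold throughout.

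\begin{assumption}\label{ass:exact}
High-precision operations are exact, and no underflow or overflow occurs.
\end{assumption}

\begin{assumption}\label{ass:form}
We have $K=G^TDG$, where $D$ is symmetric positive definite and block diagonal, with blocks of order at most $\barm$. The smallest constant $\kappa\ge1$ such that
\begin{equation}\label{eq:kappa}
|\bv|^T|D|\,|\bw|\le\kappa\|\bv\|_D\|\bw\|_D\qquad\text{for all }\bv,\bw
\end{equation}
satisfies $\kappa u\le1/4$.
\end{assumption}

\begin{example}
For finite difference and finite volume schemes with two-point fluxes, $G$ is an incidence matrix and $D$ is diagonal. Then $\kappa=\barm=1$ for every mesh and every positive coefficient. For Lagrange finite elements, let $G$ subtract, on each element, the value at the first node from the values at the other nodes. The block $D_e$ is the element stiffness matrix without its first row and column, and $\kappa\le\sqrt{\barm}\max_e\operatorname{cond}_2(D_e)$. This bound depends on the degree, the shape of the elements, and the anisotropy and variation of the coefficient within an element. It does not depend on the mesh size or on jumps between elements.
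\end{example}

\subsection{The mixed-precision Runge--Kutta--Chebyshev method}

Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kind. For a damping parameter $\varepsilon\in(0,1/2]$ let
\[
\omega_0=1+\varepsilon/s^2,\quad \omega_1=T_s(\omega_0)/T_s'(\omega_0),\quad b_j=1/T_j(\omega_0),\quad R_j(z)=b_jT_j(\omega_0+\omega_1z).
\]
Writing $\omega_0=\cosh a$, one finds $\omega_1\ge s^{-2}$ and $e^{-\varepsilon}\le b_j\le1$ for $j\le s$. For $\bff(\by)=-L\by$, the first-order scheme of \cite{CR22} sets $\bd_0=\bm0$, $\bd_1=b_1\omega_1\Dt\bff(\hby^n)$,
\begin{equation}\label{eq:rkc}
\bd_j=\frac{2\omega_0b_j}{b_{j-1}}\bd_{j-1}-\frac{b_j}{b_{j-2}}\bd_{j-2}+\frac{2\omega_1b_j}{b_{j-1}}\Dt\big(\bff(\hby^n)-L\bd_{j-1}-\br_{j-1}\big),\qquad j=2,\dots,s,
\end{equation}
and $\hby^{n+1}=\hby^n+\bd_s$. Here $\br_j$ is the error in the low-precision product $L\bd_j$. We have $|R_s(z)|\le1$ for $-(2-4\varepsilon/3)s^2\le z\le0$, and \cite{VHS90,CR22}
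\begin{equation}\label{eq:rkcerr}
\bd_k=(R_k(-\Dt L)-I)\hby^n-2\omega_1\Dt\sum_{j=1}^{k-1}\frac{b_k}{b_j}U_{k-j-1}(\omega_0I-\omega_1\Dt L)\br_j .
\end{equation}

\section{A stabilized method for fixed precision}\label{sec:main}

\subsection{A heuristic introduction}

Two different mechanisms can destabilize \eqref{eq:rkc}.

\begin{proposition}\label{prop:obstr}
\begin{enumerate}[label=\roman*)]
\item For every format there is a $3\times3$ graph Laplacian $L$ with the following property. If $\Dt\rho=s^2$ and the only error in \eqref{eq:rkc} is that the low-precision products use $\fl(L)$, then the spectral radius of the step tends to infinity with $s$.
\item Let $L=\rho$ be a scalar, let $s$ be even, and let $\Dt\rho=\omega_0/\omega_1$. If $r_j=\pm\nu\rho\, d_j$ with independent fair signs, then $\EE(\hat y^{n+1})^2\ge2e^{-2\varepsilon}\nu^2s\,\EE(\hat y^n)^2$.
\end{enumerate}
\end{proposition}

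\begin{proof}
i) Take $M=I$ and the path with three nodes and edge weights $1$ and $u/2$. Rounding changes only the middle diagonal entry, from $1+u/2$ to $1$. Hence $\fl(L)\preceq L$, and testing with a constant vector shows that $\fl(L)$ has an eigenvalue $\lambda_-\le-u/6$. A corresponding unit eigenvector $\bv$ is not constant, so $\bv^TL\bv>0$. The step is $I-\Phi(\fl(L))L$, where $\Phi(\lambda)=(1-R_s(-\Dt\lambda))/\lambda$ is nonnegative on $(-\infty,\rho]$. Therefore $\Phi(\fl(L))L$ has an eigenvalue at least $\Phi(\lambda_-)\bv^TL\bv$. Finally, $R_s(-\Dt\lambda_-)\ge e^{-\varepsilon}T_s(1+|\lambda_-|/\rho)\to\infty$.

ii) The argument of the Chebyshev polynomials in \eqref{eq:rkcerr} is zero. Condition on $\hat y^n$. For odd $j$ we have $\EE d_j=-\hat y^n$ and $|U_{s-j-1}(0)|=1$. The terms of the sum are orthogonal, and each of the $s/2$ odd indices contributes at least $4e^{-2\varepsilon}\nu^2(\hat y^n)^2$ to the variance of $d_s$.
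\end{proof}

In i) the rounded operator does not conserve mass and becomes indefinite. This is cured by rounding $D$ instead of $K$. Part ii) shows that conservation is not enough. The Chebyshev recurrence is a leapfrog scheme for an almost undamped wave equation, so it keeps the errors of all $s$ stages.

Heuristically, unbiased conservative errors feed a mode of frequency $\theta$ at a rate proportional to $\theta^2$. A viscous term removes energy at a rate that is also proportional to $\theta^2$, and it hardly affects the slow modes that determine the step size. Deterministic errors can resonate with the mode and feed it at the larger rate $\theta$, but error feedback restores the missing factor $\theta$. The rest of this section turns this picture into a proof.

\subsection{Conservative evaluation of the low-precision products}

We store $\fl(D)$ once and define
\[
\hD=\frac{\fl(D)}{1-\kappa u},\qquad \hK=G^T\hD G,\qquad \hL=M^{-1}\hK,\qquad\delta=3\kappa u,\qquad\hat\rho=(1+\delta)\rho .
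\]
The scalar factor in $\hD$ is applied in high precision. Given successive operands $\bw_1,\bw_2,\dots$, we set $\bc_0=\bm0$ and compute
\begin{equation}\label{eq:prod}
\bx_j=\fl(G\bw_j+\bc_{j-1}),\qquad \bc_j=G\bw_j+\bc_{j-1}-\bx_j,\qquad \bm p_j=M^{-1}G^T(\hD\bx_j+\br_j).
\end{equation}
The vector $\bm p_j$ approximates $\hL\bw_j$, and $\br_j$ is the arithmetic error in the product of the low-precision arrays $\fl(D)$ and $\bx_j$. All other operations are in high precision. We consider three ways of forming this product, and associate two numbers $\sigma$ and $\sigma_s$ with each.
\begin{itemize}
\item[(E)] Products and sums are exact, as with a high-precision accumulator under Assumption~\ref{ass:exact}. We set $\sigma_s=\sigma=0$.
\item[(S)] Every operation is rounded stochastically to low precision. We set $\sigma_s=\sigma=6\kappa((1+2u)^{\barm}-1)$.
\item[(N)] Every operation is rounded to nearest with roundoff unit $u_a$, where $u_a=u$ is allowed. We set $\sigma=6\kappa((1+u_a)^{\barm}-1)$ and $\sigma_s=\sqrt s\,\sigma$.
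\end{itemize}
In cases (E) and (N) nothing is random, and all expectations below can be dropped.

\begin{lemma}\label{lem:backward}
We have $K\preceq\hK\preceq(1+\delta)K$. Moreover,
\[
\bm p_j=\hL(\bw_j+\bm\zeta_j),\qquad\bm\zeta_j=\bm\alpha_{j-1}-\bm\alpha_j+\bm\beta_j,\qquad\bm\alpha_0=\bm0,
\]
where, for every $k$,
\begin{equation}\label{eq:backward}
\sum_{j=1}^k\|\bm\alpha_j\|_{\hK}^2\le\delta^2\sum_{j=1}^k\|\bw_j\|_{\hK}^2,\qquad
\sum_{j=1}^k\|\bm\beta_j\|_{\hK}^2\le\sigma^2\sum_{j=1}^k\|\bw_j\|_{\hK}^2 .
\end{equation}
In case (S), $\bm\beta_j$ has mean zero conditionally on all earlier computations.
\end{lemma}

\begin{proof}
The matrix $\fl(D)$ is symmetric, and \eqref{eq:kappa} gives $|\bv^T(\fl(D)-D)\bv|\le\kappa u\|\bv\|_D^2$. Hence $D\preceq\hD\preceq(1+\delta)D$. Since $|\hD|\le2|D|$, inequality \eqref{eq:kappa} holds for $\hD$ with the constant $2\kappa$.

From $|\bc_j|\le u|G\bw_j+\bc_{j-1}|$ we get $\|\bc_j\|_{\hD}\le q(\|\bw_j\|_{\hK}+\|\bc_{j-1}\|_{\hD})$ with $q=u\sqrt{2\kappa}$. As $q/(1-q)\le\delta$, this yields $\sum\|\bc_j\|^2_{\hD}\le\delta^2\sum\|\bw_j\|^2_{\hK}$. Since $\bx_j=G\bw_j+\bc_{j-1}-\bc_j$ and $\delta<1$, also $\sum\|\bx_j\|^2_{\hD}\le9\sum\|\bw_j\|^2_{\hK}$.

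Each term of an inner product of length $\barm$ undergoes at most $\barm$ roundings, so $|\br_j|\le\frac{\sigma}{6\kappa}|\hD||\bx_j|$. By duality, $\|\br_j\|_{\hD^{-1}}\le\frac\sigma3\|\bx_j\|_{\hD}$. In case (S) each operation is conditionally unbiased, and so is the inner product.

Now set $\bm\alpha_j=\hK^+G^T\hD\bc_j$ and $\bm\beta_j=\hK^+G^T\br_j$, where $\hK^+$ is the pseudoinverse. The formula for $\bm p_j$ holds because $G^T$ and $\hK$ have the same range. The matrix $\hD^{1/2}G\hK^+G^T\hD^{1/2}$ is an orthogonal projector, so $\|\bm\alpha_j\|_{\hK}\le\|\bc_j\|_{\hD}$ and $\|\bm\beta_j\|_{\hK}\le\|\br_j\|_{\hD^{-1}}$.
\end{proof}

\subsection{The viscous Chebyshev scheme and its cost}

Let $\eta>0$ be a viscosity parameter, and let $s$ and $\omega>0$ satisfy
\begin{equation}\label{eq:cfl}
s\ge1+\eta,\qquad\omega\hat\rho\le\frac4{(1+\eta)^2}.
\end{equation}
Given a vector $\bg$, the \emph{viscous Chebyshev recurrence} is
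\begin{equation}\label{eq:vc}
\begin{dcases}
\bd_0=\bm0,\qquad\bd_1=\tfrac12(1+\eta)\bg,\\
\bw_j=\bd_j+\eta(\bd_j-\bd_{j-1}),&j=1,\dots,s,\\
\bd_{j+1}=2\bd_j-\bd_{j-1}+\bg-\omega\bm p_j,&j=1,\dots,s-1,
\end{dcases}
\end{equation}
with $\bm p_j$ from \eqref{eq:prod}. For $\eta=0$ and exact products it generates the undamped Chebyshev polynomials. If $\hL=0$, then $\bw_j=\ell_j\bg$, where
\begin{equation}\label{eq:ell}
\ell_j=\tfrac12\big((j+\eta)^2+\eta(j-1)\big),\qquad \tfrac12j^2\le\ell_j\le\tfrac52s^2\quad(1\le j\le s).
\end{equation}

For $2\le m\le s$, one step of our scheme for \eqref{eq:gf} is
\begin{equation}\label{eq:scheme}
\bar\ell=\frac1m\sum_{j=s-m+1}^s\ell_j,\qquad\omega=\frac{\Dt}{\bar\ell},\qquad\bg=\omega\bff(\hby^n),\qquad\hby^{n+1}=\hby^n+\frac1m\sum_{j=s-m+1}^s\bw_j .
\end{equation}
The carry $\bc_0$ is reset at every step. By convexity,
\begin{equation}\label{eq:ellbar}
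\bar\ell\ge\tfrac12\big(s-\tfrac12(m-1)\big)^2\ge s^2/8 .
\end{equation}
For a fixed problem and fixed $s$ we have $\hby^{n+1}=\hby^n+\Dt\bff(\hby^n)+O(\Dt^2)$ as $\Dt\to0$, whatever the rounding errors are. The scheme thus preserves first order in the sense of \cite{CR22}.

A step needs one high-precision evaluation of $\bff$, $s-1$ low-precision products, and a number of vectors that does not depend on $s$. On a finite element, each stage costs $O(\barm^2)$ low-precision operations and $O(\barm)$ high-precision operations. Arithmetic is therefore saved when the blocks are not too small. For $\barm=1$ only the storage of the coefficients is reduced.

\subsection{Internal error propagation}

Let $\Lambda=\omega\hL$. It is self-adjoint for $\langle\cdot,\cdot\rangle$ and its eigenvalues $\lambda$ lie in $[0,4/(1+\eta)^2]$. We write $\bv=\sum_\lambda\bv_\lambda$ for the decomposition into its eigenspaces, and set
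\[
|\bv|_\Lambda^2=\sum_\lambda\lambda\|\bv_\lambda\|^2=\omega\|\bv\|^2_{\hK},\qquad
\|\bv\|_*^2=\sum_\lambda\frac{\|\bv_\lambda\|^2}{\lambda+s^{-2}},\qquad
\tn{\bv}^2=\sum_{\lambda>0}\frac{(\lambda+s^{-2})^2}{\lambda}\|\bv_\lambda\|^2 .
\]
The last norm is used only on the range of $\Lambda$, where
\begin{equation}\label{eq:norms}
\tn{\bv}^2\ge|\bv|_\Lambda^2+s^{-2}\|\bv\|^2,\qquad\tn{\bv}^2\ge s^{-4}\sum_{\lambda>0}\lambda^{-1}\|\bv_\lambda\|^2 .
\end{equation}

We first solve \eqref{eq:vc} with exact products $\bm p_j=\hL\bw_j$, and mark this solution with a superscript $0$. Given $\lambda$, choose $\upsilon\in\mathbb C$ with $|\upsilon|=1$, $\Im\upsilon\ge0$ and $|1-\upsilon|^2=(1+\eta)^2\lambda$. Put $\xi=(\eta+\upsilon)/(1+\eta)$. Then
\begin{equation}\label{eq:xi}
|1-\xi|^2=\lambda,\qquad\Re\xi=1-\tfrac12(1+\eta)\lambda,\qquad|\xi|^2=1-\eta\lambda ,
\end{equation}
and so the characteristic polynomial of the recurrence factors as
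\begin{equation}\label{eq:chi}
\chi(t)=(1-t)^2+\lambda t(1+\eta-\eta t)=(1-\xi t)(1-\bar\xi t).
\end{equation}
Comparing initial values gives $\lambda\bd^0_{j,\lambda}=(1-\Re\xi^j)\bg_\lambda$. Hence $\bw_j^0=Q_j(\Lambda)\bg$, where $Q_j$ is a polynomial of degree at most $j-1$ and
\begin{equation}\label{eq:Q}
\lambda Q_j(\lambda)=1-\Re(\upsilon\xi^{j-1}),\qquad 0\le Q_j(\lambda)\le\min(2/\lambda,\ell_j),\qquad Q_j(0)=\ell_j.
\end{equation}
To see the bound by $\ell_j$, let $a=\upsilon\xi^{j-1}$. Then $2\Re(1-a)=|1-a|^2+1-|a|^2$, while $|1-a|\le(j+\eta)\sqrt\lambda$ and $1-|a|^2\le(j-1)\eta\lambda$. Since $\min(2,\frac52y)^2(1+1/y)\le9$ for $y>0$, it follows from \eqref{eq:ell} and \eqref{eq:Q} that
\begin{equation}\label{eq:w0}
|\bw_j^0|_\Lambda\le3\|\bg\|_*,\qquad j=1,\dots,s.
\end{equation}

The effect of rounding is measured by the number
\begin{equation}\label{eq:gamma}
\gamma=\Gamma\,\big(40\,\delta+6\sqrt\eta\,\sigma_s\big),\qquad\Gamma=\frac{1+\eta}{\eta^2}.
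\end{equation}
In cases (E) and (S) it does not depend on $s$. It tends to zero as $u\to0$ for fixed $\eta$, and also as $\eta\to\infty$ for fixed $u$.

\begin{theorem}\label{thm:internal}
Assume \eqref{eq:cfl} and $\gamma\le1/2$. Then the errors $\be_j=\bw_j-\bw_j^0$ lie in the range of $\Lambda$, and
\[
\frac1s\sum_{j=1}^s\EE\tn{\be_j}^2\le36\gamma^2\|\bg\|_*^2 .
\]
\end{theorem}

\begin{proof}
Define $h_j(\lambda)$ by $\sum_{j\ge0}h_jt^j=\lambda t(1+\eta-\eta t)/\chi(t)$, so that $h_0=0$. Subtracting the exact recurrence from \eqref{eq:vc} and using Lemma~\ref{lem:backward}, we find
\[
\be_j=-\sum_{i=1}^{j-1}h_{j-i}(\Lambda)\bm\zeta_i=\sum_{i=1}^{j-1}(h_{j-i}-h_{j-i-1})(\Lambda)\bm\alpha_i-\sum_{i=1}^{j-1}h_{j-i}(\Lambda)\bm\beta_i=:\be_j'-\be_j''.
\]
All $h_j$ vanish at $\lambda=0$, which proves the first claim. Let $W_\lambda=1+1/(\lambda s^2)$, so that $\tn{\bv}^2=\sum_{\lambda>0}W_\lambda^2\lambda\|\bv_\lambda\|^2$. Lemma~\ref{lem:gains} in Appendix~\ref{app:A} gives, for every $\lambda>0$,
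\begin{equation}\label{eq:gains}
W_\lambda\Big(\sum_{j=1}^sh_j^2\Big)^{1/2}\le6\sqrt\eta\,\Gamma,\qquad W_\lambda\,\big\|(h_{j-i}-h_{j-i-1})_{1\le i<j\le s}\big\|_2\le40\,\Gamma ,
\end{equation}
where the second norm is the spectral norm of a strictly lower triangular matrix.

Applying the second bound in each eigenspace and using \eqref{eq:backward}, we obtain
\[
\sum_j\tn{\be_j'}^2\le(40\Gamma)^2\sum_j|\bm\alpha_j|_\Lambda^2\le(40\Gamma\delta)^2\sum_j|\bw_j|_\Lambda^2 .
\]
In case (S) the $\bm\beta_i$ are martingale differences. The cross terms then vanish, and the first bound in \eqref{eq:gains} gives
\[
\sum_j\EE\tn{\be_j''}^2=\sum_i\EE\sum_{j>i}\tn{h_{j-i}(\Lambda)\bm\beta_i}^2\le(6\sqrt\eta\,\Gamma\sigma)^2\sum_j\EE|\bw_j|^2_\Lambda .
\]
In case (N) we use Young's inequality and $\sum_{j\le s}|h_j|\le\sqrt s\,(\sum_{j\le s}h_j^2)^{1/2}$ instead, which gives the same bound with $\sigma_s$ in place of $\sigma$. In case (E), $\be_j''=\bm0$.

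Let $X^2=s^{-1}\sum_j\EE\tn{\be_j}^2$. It is finite because all errors are bounded. The estimates above, together with \eqref{eq:norms} and \eqref{eq:w0}, show that
\[
X\le\gamma\Big(\frac1s\sum_j\EE|\bw_j|^2_\Lambda\Big)^{1/2}\le\gamma\,(3\|\bg\|_*+X).
\]
Hence $X\le6\gamma\|\bg\|_*$.
\end{proof}

The proof needs no relation between the spectral content of $\hby^n$ and that of the rounding errors, which was the obstacle met in \cite{CR22}. The bounds \eqref{eq:gains} hold for all $\lambda$ at once, so the errors may move freely between frequencies. The theorem controls an average over the stages, and this is why \eqref{eq:scheme} ends with an average.

\subsection{Stability and convergence analysis}

\begin{assumption}\label{ass:energy}
The energy is continuously differentiable, and $\En(\by+\bd)\le\En(\by)+\nabla\En(\by)^T\bd+\frac12\|\bd\|_K^2$ for all $\by$ and $\bd$.
\end{assumption}

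Convexity is not required. Linear diffusion corresponds to $\En(\by)=\frac12\|\by\|_K^2$. Nonlinear diffusion with a Lipschitz gradient flux is also covered, and so are reaction terms with bounded derivative, after adding diagonal blocks to $D$.

\begin{theorem}\label{thm:energy}
Let Assumption~\ref{ass:energy} hold, let $2\le m\le s$, and set $\vartheta=m/s$. Suppose that
\begin{equation}\label{eq:cond}
s\ge1+\eta,\qquad\Dt\hat\rho\le\frac{4\bar\ell}{(1+\eta)^2},\qquad\gamma\le\frac{\vartheta^{5/2}}{500}.
\end{equation}
Then the scheme \eqref{eq:scheme} satisfies
\begin{equation}\label{eq:diss}
\EE\big[\En(\hby^{n+1})\,\big|\,\hby^n\big]\le\En(\hby^n)-\frac{\vartheta^2}{180}\,\Dt\,\big\langle(I+\Dt\hL)^{-1}\bff(\hby^n),\bff(\hby^n)\big\rangle .
\end{equation}
\end{theorem}

\begin{proof}
Condition on $\hby^n$. Write $\bd=\hby^{n+1}-\hby^n=\bd^0+\be$, where $\bd^0$ and $\be$ are the averages of the last $m$ vectors $\bw_j^0$ and $\be_j$. By \eqref{eq:Q},
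\[
\lambda\bd^0_\lambda=(1-R(\lambda))\bg_\lambda,\qquad R(\lambda)=\Re\Big(\upsilon\xi^{s-m}\,\frac1m\sum_{j=0}^{m-1}\xi^j\Big).
\]
Lemma~\ref{lem:avg} and \eqref{eq:xi} give $R^2\le(1+m^2\lambda/18)^{-1}$. Consequently
\begin{equation}\label{eq:R}
\frac{1-R(\lambda)^2}{\lambda}\ge\frac1{\lambda+18/m^2}\ge\frac{\vartheta^2}{18}\,\frac1{\lambda+s^{-2}},
\end{equation}
where the left-hand side is extended to $\lambda=0$ by continuity. By Jensen's inequality and Theorem~\ref{thm:internal},
\begin{equation}\label{eq:ebar}
\EE\tn{\be}^2\le\epsilon_1^2\|\bg\|_*^2,\qquad\epsilon_1=6\gamma\vartheta^{-1/2}\le0.012\,\vartheta^2 .
\end{equation}
Assumption~\ref{ass:energy} and $K\preceq\hK$ now yield
\begin{align*}
\omega\big(\En(\hby^{n+1})-\En(\hby^n)\big)&\le-\langle\bg,\bd\rangle+\tfrac12|\bd|_\Lambda^2\\
&=-\frac12\sum_\lambda\frac{1-R(\lambda)^2}\lambda\|\bg_\lambda\|^2-\langle R(\Lambda)\bg,\be\rangle+\tfrac12|\be|^2_\Lambda\\
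&\le-\frac{\vartheta^2}{36}\|\bg\|_*^2+\|\bg\|_*\tn{\be}+\tfrac12\tn{\be}^2 .
\end{align*}
Since $\epsilon_1+\epsilon_1^2/2\le\vartheta^2/72$, we conclude that
\begin{equation}\label{eq:diss2}
\EE\,\En(\hby^{n+1})\le\En(\hby^n)-\frac{\vartheta^2}{72\,\omega}\|\bg\|_*^2 .
\end{equation}
Finally, $\|\bg\|_*^2/\omega=\langle(\hL+(\omega s^2)^{-1}I)^{-1}\bff,\bff\rangle$, and $\omega s^2\ge\frac25\Dt$ by \eqref{eq:ell}. This gives \eqref{eq:diss}.
\end{proof}

\begin{corollary}\label{cor:interval}
Let Assumption~\ref{ass:energy} hold. There are absolute constants $c,C>0$ such that, in cases (E) and (S), each of the following conditions implies \eqref{eq:cond} and hence \eqref{eq:diss}.
\begin{enumerate}[label=\roman*)]
\item \emph{(Any format with $\kappa u\le1/4$.)} We have $\eta=C(1+\sigma^2)$, $m=s\ge1+\eta$, and
\[
\Dt\rho\le\frac{s^2}{4(1+\eta)^2}.
\]
\item \emph{(Nearly optimal interval.)} For some $\epsilon\in(0,1)$ we have $\kappa\barm u\le c\,\epsilon^{9/2}$, $\eta=\epsilon/8$, $m=\lceil\eta s\rceil$, $s\ge16/\epsilon$, and
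\[
\Dt\rho\le(2-\epsilon)s^2 .
\]
\end{enumerate}
In case (N), i) remains valid if also $\kappa\barm u_a\sqrt s\le1/2$, and ii) remains valid if also $\kappa\barm u_a\sqrt s\le c\,\epsilon^{9/2}$.
\end{corollary}

\begin{proof}
i) For $\eta\ge1$ we have $\gamma\le80\delta/\eta+12\sigma_s/\sqrt\eta$. This is at most $1/500$ when $C$ is large. The step size condition follows from \eqref{eq:ellbar} and $\hat\rho\le2\rho$.

ii) We have $m\ge2$, $\vartheta\ge\eta$ and $\Gamma\le2\eta^{-2}$. For small $c$ also $\sigma\le24\kappa\barm u$, so $\gamma\le C'c\,\eta^{5/2}$ with an absolute constant $C'$. Thus $\gamma\le\vartheta^{5/2}/500$ and $\delta\le\eta$ when $c$ is small. By \eqref{eq:ellbar},
\[
\frac{4\bar\ell}{(1+\eta)^2(1+\delta)}\ge\frac{2s^2(1-\eta/2)^2}{(1+\eta)^3}\ge2(1-4\eta)s^2=(2-\epsilon)s^2 .
\]
In case (N), the additional conditions give $\sigma_s\le12\kappa\barm u_a\sqrt s$, and the same estimates apply.
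\end{proof}

The number $2$ in ii) cannot be increased, even in exact arithmetic. A consistent scheme with $s$ evaluations has a stability polynomial of degree at most $s$, and Markov's inequality limits its stability interval to $2s^2$.

We next bound the error without assuming any smoothness of the solution. We follow the idea of \cite{NSV00} and regard the interpolated numerical solution as an exact solution of a perturbed equation.

\begin{theorem}\label{thm:conv}
Let $\En$ be twice continuously differentiable and bounded below, with $c_\En K\preceq\nabla^2\En\preceq K$ for some $c_\En>0$. Assume \eqref{eq:cond}. Let $\by(t)$ solve \eqref{eq:gf} with $\by(0)=\hby^0$, and let $\hby(t)$ be the piecewise linear interpolant of the values $\hby^n$. Then
\[
\EE\sup_{t\ge0}\|\hby(t)-\by(t)\|^2\le\frac{C}{c_\En}\,\Dt\,\big(\En(\hby^0)-\inf\En\big),
\]
where $C$ depends only on $\eta$ and on a positive lower bound for $\vartheta$.
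\end{theorem}

\begin{proof}
For $\br$ in the range of $\Lambda$ let $\|\br\|_-^2=\omega\sum_{\lambda>0}\lambda^{-1}\|\br_\lambda\|^2$. This is the norm dual to $\|\cdot\|_{\hK}$ with respect to $\langle\cdot,\cdot\rangle$. On the $n$th step, in the notation of the previous theorem, $\hby'=\bff(\hby)+\br$ with
\[
\br=\big(\bd^0/\Dt-\bff(\hby^n)\big)+\be/\Dt+\big(\bff(\hby^n)-\bff(\hby(t))\big)=:\br^{(1)}+\br^{(2)}+\br^{(3)}.
\]
We have $\br^{(1)}=(\psi(\Lambda)-I)\bg/\omega$, where $\psi(\lambda)=(1-R(\lambda))/(\lambda\bar\ell)$. By \eqref{eq:Q}, $0\le\psi\le1$ and $\psi(0)=1$. The polynomial $R$ has degree at most $s$ and is bounded by $1$ on $[0,4/(1+\eta)^2]$. Markov's inequality, applied twice, gives $|R''|\le Cs^4$ there. With \eqref{eq:ellbar} this implies $|\psi-1|\le C\min(1,\lambda s^2)$, and so $\|\br^{(1)}\|_-^2\le C\|\bg\|_*^2/\omega$.

By \eqref{eq:norms} and $\Dt\ge\omega s^2/8$, we have $\|\br^{(2)}\|_-^2\le64\tn{\be}^2/\omega$. Since $0\preceq\nabla^2\En\preceq\hK$, inequality \eqref{eq:w0} gives
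\[
\|\br^{(3)}\|_-^2\le\|\bd\|_{\hK}^2\le(18\|\bg\|_*^2+2\tn{\be}^2)/\omega .
\]
We now use \eqref{eq:ebar} and \eqref{eq:diss2} and sum over the steps, to obtain
\[
\EE\int_0^\infty\|\br\|_-^2\,dt\le C\Dt\,\big(\En(\hby^0)-\inf\En\big).
\]
The error $\bv=\hby-\by$ vanishes at $t=0$. As $\hK\preceq2K$, it satisfies
\[
\frac{d}{dt}\|\bv\|^2\le-c_\En\|\bv\|_{\hK}^2+2\|\br\|_-\|\bv\|_{\hK}\le\|\br\|_-^2/c_\En .
\]
Integration completes the proof.
\end{proof}

\section{Schemes of every order with one high-precision evaluation}\label{sec:multi}

We now turn to \eqref{eq:semi}. With different weights, the recurrence \eqref{eq:vc} approximates a resolvent to a fixed relative accuracy. A fixed accuracy suffices at any order, provided that the resolvent is applied to a correction of size $O(\Dt^{p+1})$.

\subsection{The low-precision resolvent}

For $h>0$ let $H=I+hL$, $\|\bv\|_h^2=\langle H\bv,\bv\rangle$ and $\|\bv\|_{-h}^2=\langle H^{-1}\bv,\bv\rangle$. Given a vector $\bb$ and a parameter $N\ge1$, we run \eqref{eq:vc} with
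\begin{equation}\label{eq:respar}
\eta=1,\qquad a=(4+h\hat\rho)^{-1/2},\qquad\mu=\frac{a^2}{1-a^2},\qquad\omega=\mu h,\qquad s=\lceil N/a\rceil,\qquad\bg=\mu\bb ,
\end{equation}
and return
\begin{equation}\label{eq:res}
\mathcal S(\bb)=a\sum_{j=1}^s(1-a)^j\bw_j .
\end{equation}
Condition \eqref{eq:cfl} holds because $s\ge2$ and $\mu=1/(3+h\hat\rho)$.

\begin{lemma}\label{lem:res}
If $\gamma\le1/2$, then $\EE\|\mathcal S(\bb)-H^{-1}\bb\|_h^2\le\epsilon^2\|H^{-1}\bb\|_h^2$, where
\[
\epsilon=\delta+C\big(N^2e^{-N}+N^{5/2}\gamma\big)
\]
and $C$ is an absolute constant.
\end{lemma}

\begin{proof}
For $\eta=1$ the exact recurrence also holds at $j=0$, with $\bd_{-1}=\bw_0=\bm0$. Taking generating functions gives
\[
(1-t)\sum_{j\ge1}t^jQ_j(\lambda)=\frac{t(2-t)}{\chi(t)},
\]
which equals $1/(\mu+\lambda)$ at $t=1-a$. The untruncated sum \eqref{eq:res} with exact products is therefore $\bx=(\mu I+\Lambda)^{-1}\bg=(I+h\hL)^{-1}\bb$. We estimate the two remaining errors in the norm $\|\bv\|_\mu^2=\langle(\mu I+\Lambda)\bv,\bv\rangle$.

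By \eqref{eq:Q}, $\ell_j\le2j^2$ and $\mu\le4a^2/3$, we have $0\le(\mu+\lambda)Q_j\le2+3a^2j^2$. Hence the relative truncation error is at most
\[
a\sum_{j>s}e^{-aj}(2+3a^2j^2)\le CN^2e^{-N}.
\]
Next, $as\le2N$ and $s^{-2}\le\mu\le9N^2s^{-2}$. Thus $\|\be_j\|_\mu\le3N\tn{\be_j}$ and $\|\bg\|_*\le3N\|\bx\|_\mu$. The Cauchy--Schwarz inequality and Theorem~\ref{thm:internal} give
\[
\EE\Big\|a\sum_{j=1}^s(1-a)^j\be_j\Big\|_\mu^2\le a\sum_{j=1}^s\EE\|\be_j\|_\mu^2\le CN^5\gamma^2\|\bx\|_\mu^2 .
\]
Finally, $H\preceq I+h\hL\preceq(1+\delta)H$ with respect to $\langle\cdot,\cdot\rangle$. This implies $\|\bv\|_h^2\le\|\bv\|_\mu^2/\mu$, $\|\bx\|_\mu^2/\mu\le\|H^{-1}\bb\|_h^2$ and $\|\bx-H^{-1}\bb\|_h\le\delta\|H^{-1}\bb\|_h$. The claim follows from the triangle inequality.
\end{proof}

\subsection{The multistep scheme}

Let $P(\zeta)=\sum_{j=0}^ka_j\zeta^j$ be a real polynomial such that, for some $c_P>0$,
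\begin{equation}\label{eq:P}
P(e^{-x})=x+O(x^{p+1}),\qquad|P(\zeta)+z|\ge c_P(|1-\zeta|+z)\quad\text{for }|\zeta|\le1,\ z\ge0 .
\end{equation}
In particular $a_0>0$. We add zero coefficients if necessary so that $k\ge p+1$. For $p\le6$ one can take the backward differentiation formula $\sum_{l=1}^p(1-\zeta)^l/l$, which is $A(\alpha)$-stable \cite{HW96}. Lemma~\ref{lem:P} in Appendix~\ref{app:B} provides such a polynomial for every $p$.

Let $t_n=n\Dt$ and $h=\Dt/a_0$. For $n\ge k$ the scheme is
\begin{equation}\label{eq:multi}
\begin{dcases}
\tilde\by^n=\sum_{j=1}^{p+1}(-1)^{j+1}\binom{p+1}{j}\hby^{n-j},\\
\bb^n=h\bff(t_n,\tilde\by^n)-\tilde\by^n-\frac1{a_0}\sum_{j=1}^ka_j\hby^{n-j},\\
\hby^n=\tilde\by^n+\mathcal S(\bb^n).
\end{dcases}
\end{equation}
It is explicit, and $\bff(t_n,\tilde\by^n)$ is its only high-precision evaluation. With $\nabla$ the backward difference, we have $\hby^n-\tilde\by^n=\nabla^{p+1}\hby^n$.

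\subsection{Convergence analysis}

Let $\|\bv\|_1^2=\|\bv\|^2+\|\bv\|_K^2$. We assume that
\begin{equation}\label{eq:lip}
\|\bm F(t,\by)-\bm F(t,\bv)\|\le C_F\|\by-\bv\|_1\qquad\text{for all }t,\by,\bv,
\end{equation}
which allows advection as well as reaction terms.

\begin{theorem}\label{thm:multi}
Let $P$ satisfy \eqref{eq:P}. There are constants $N\ge1$ and $c>0$, depending only on $P$ and $p$, with the following property. Suppose that $\kappa\barm u\le c$, and in case (N) also that $\kappa\barm u_a\sqrt s\le c$. Let \eqref{eq:lip} hold, let $\by\in C^{p+1}([0,T])$ solve \eqref{eq:semi}, and let $\Dt\le\min(1,T/k)$. Then \eqref{eq:multi} uses $O(1+\sqrt{\Dt\rho})$ low-precision products per step, and the errors $\be^n=\hby^n-\by(t_n)$ satisfy
\[
\EE\max_{t_n\le T}\|\be^n\|_1^2\le C\Big(\max_{0\le j<k}\big(\Dt^{-1}\|\be^j\|^2+\|\be^j\|_K^2\big)+\Dt^{2p}\int_0^T\|\by^{(p+1)}\|_1^2\,dt\Big).
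\]
The constant $C$ depends only on $P$, $p$, $C_F$ and $T$. No relation between $\Dt$ and $\rho$ is required in cases (E) and (S).
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:res}, we can make $\epsilon$ as small as we like by choosing first $N$ and then $c$. The operation count follows from \eqref{eq:respar}. Let $\br^n=H\mathcal S(\bb^n)-\bb^n$. Then \eqref{eq:multi} is equivalent to
\begin{equation}\label{eq:imex}
\sum_{j=0}^ka_j\hby^{n-j}+\Dt L\hby^n=\Dt\bm F(t_n,\tilde\by^n)+a_0\br^n .
\end{equation}
We apply Lemma~\ref{lem:res} conditionally on the earlier steps, and use $\|H^{-1}\bb^n\|_h\le\|\nabla^{p+1}\hby^n\|_h+\|\br^n\|_{-h}$. For $\epsilon\le1/2$ this gives
\begin{equation}\label{eq:rn}
\EE\|\br^n\|_{-h}^2\le4\epsilon^2\,\EE\|\nabla^{p+1}\hby^n\|_h^2 .
\end{equation}

Set $\be^n=\bm0$ for $n<0$, and define $\bm\phi^n=\sum_ja_j\be^{n-j}+\Dt L\be^n$ for all $n\ge0$. In an eigenspace of $\Dt L$ with eigenvalue $z$, the generating function of $(\be^n)$ is that of $(\bm\phi^n)$ divided by $P(\zeta)+z$. By \eqref{eq:P},
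\[
\sup_{|\zeta|<1}\frac{(1+z)|1-\zeta|}{|P(\zeta)+z|}\le C_P,\qquad z(1+z)\int_{-\pi}^\pi\frac{d\theta}{|P(e^{i\theta})+z|^2}\le C_P\quad(z>0).
\]
Here and below $C_P$ denotes constants that depend only on $P$ and $p$. Parseval's identity, the Cauchy--Schwarz inequality and causality now give, for every $J$,
\begin{equation}\label{eq:maxreg}
\sum_{n\le J}\|\nabla\be^n\|_h^2+\Dt\max_{n\le J}\|\be^n\|_K^2\le C_P\sum_{n\le J}\|\bm\phi^n\|_{-h}^2 .
\end{equation}
Let $S_J=\Dt^{-1}\sum_{n\le J}\EE\|\bm\phi^n\|^2_{-h}$, where $t_J\le T$. Since $\|\be^n\|^2\le(n+1)\sum_{i\le n}\|\nabla\be^i\|^2$, inequality \eqref{eq:maxreg} implies
\begin{equation}\label{eq:SJ}
\EE\max_{n\le J}\|\be^n\|_1^2\le C_P(1+T)S_J .
\end{equation}

It remains to bound $S_J$. Let $Z$ be the quantity in large parentheses in the statement. For $n<k$ we have $\|\bm\phi^n\|_{-h}\le C_P\max_{j<k}\|\be^j\|_h$, so these terms contribute at most $C_PZ$ to $S_J$. For $n\ge k$, equation \eqref{eq:imex} gives
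\[
\bm\phi^n=a_0\br^n+\Dt\big(\bm F(t_n,\tilde\by^n)-\bm F(t_n,\by(t_n))\big)-\bm\tau^n,\qquad\bm\tau^n=\sum_ja_j\by(t_{n-j})-\Dt\by'(t_n).
\]
By Taylor's formula and the order condition in \eqref{eq:P},
\[
\|\bm\tau^n\|^2+\|\nabla^{p+1}\by(t_n)\|_1^2\le C_P\Dt^{2p+1}\int_{t_{n-k}}^{t_n}\|\by^{(p+1)}\|_1^2\,dt .
\]
In \eqref{eq:rn} we write $\nabla^{p+1}\hby^n=\nabla^{p+1}\be^n+\nabla^{p+1}\by(t_n)$. The first part is a combination of first differences, so it is controlled by \eqref{eq:maxreg}. For the second we use $\|\cdot\|_h\le C_P\|\cdot\|_1$. The vector $\tilde\by^n-\by(t_n)$ is a fixed combination of $\be^{n-1},\dots,\be^{n-p-1}$ and $\nabla^{p+1}\by(t_n)$. Using \eqref{eq:lip}, $\|\cdot\|_{-h}\le\|\cdot\|$ and \eqref{eq:SJ}, we arrive at
\[
S_J\le C_P\epsilon^2S_J+CZ+C\Dt\sum_{n<J}S_n .
\]
We fix $\epsilon\le1/2$ so that $C_P\epsilon^2\le1/2$. The discrete Gronwall lemma gives $S_J\le CZ$, and \eqref{eq:SJ} concludes the proof.
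\end{proof}

\section{Conclusions}\label{sec:concl}

For diffusion operators in conservation form, the precision of the element products in an explicit stabilized method need not grow with the number of stages. Conservative evaluation turns the rounding errors into backward errors that are small in the energy norm. Error feedback and stochastic rounding keep them from resonating with the recurrence, and a viscous term removes them at the rate at which they enter. With exact accumulation or stochastic rounding, the stability interval remains quadratic in $s$ and approaches the optimal $2s^2$ as $u\to0$. One high-precision evaluation per step is enough for any order, at a precision that depends on that order.

The results have limits. Vector operations and the products with $G$ and $G^T$ are done in high precision and treated as exact. With round-to-nearest accumulation we need $s=O(u_a^{-2})$, and the lower bound of \cite{VG26} suggests that some restriction on $s$ is unavoidable if these errors are regarded as arbitrary. Our constants are far from optimal, so the viscosity prescribed by Corollary~\ref{cor:interval} for half-precision formats is likely to be much larger than necessary. We have not carried out numerical experiments. Sharper constants, vector operations in low precision, and high orders for quasilinear problems remain open.

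\appendix

\section{Technical results for the viscous Chebyshev recurrence}\label{app:A}

\begin{lemma}\label{lem:gains}
Let $\eta>0$, $s\ge1+\eta$ and $0<\lambda\le4/(1+\eta)^2$. Then \eqref{eq:gains} holds.
\end{lemma}

\begin{proof}
Write $x=\Re\xi$, $q=|\xi|^2=1-\eta\lambda\in[0,1)$ and $b=\eta/(1+\eta)$. Then $\chi(t)=1-2xt+qt^2$, and
\[
\chi(1)=\lambda,\qquad\chi(-1)=4-(1+2\eta)\lambda\ge4b^2 .
\]
Define $v_j$ by $\sum v_jt^j=t/\chi(t)$. Then $h_j=\lambda((1+\eta)v_j-\eta v_{j-1})$ for $j\ge1$.

\emph{The case $\lambda s^2\ge1$.} Here $W_\lambda\le2$. Let $V_0=\sum v_j^2$ and $V_1=\sum v_jv_{j-1}$. We have $v_0=0$, $v_1=1$ and $v_{j+1}=2xv_j-qv_{j-1}$ for $j\ge1$. Multiplying this relation by $v_j$, or squaring it, and summing gives
\[
(1+q)V_1=2xV_0,\qquad V_0=1+(4x^2+q^2)V_0-4xqV_1 .
\]
Hence $V_0=(1+q)/((1-q)\chi(1)\chi(-1))$, and
\[
\sum_{j\ge1}h_j^2=\lambda^2\big(V_0+2\eta(1+\eta)(V_0-V_1)\big)=\frac{1+q+2\eta(1+\eta)\lambda}{\eta\,\chi(-1)}\le\frac{10}{4\eta b^2}=\frac52\,\eta\Gamma^2 .
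\]
This proves the first bound in \eqref{eq:gains}.

The norm of the Toeplitz matrix in the second bound is at most the maximum of its symbol on the unit circle. It therefore suffices to show that, for $t=e^{-i\theta}$ and $y=|1-t|$,
\begin{equation}\label{eq:symbol}
\lambda y(1+\eta y)/|\chi(t)|\le20\,\Gamma .
\end{equation}
With $c=|\cos(\theta/2)|$ we have
\[
\Re\frac{\chi(t)}t=\lambda-\frac{1+q}2y^2=2(1+q)c^2-\chi(-1),\qquad\Big|\Im\frac{\chi(t)}t\Big|=\eta\lambda yc .
\]
If $c^2\le\chi(-1)/8$, the real part gives $|\chi|\ge2b^2$, and so $\lambda y/|\chi|\le\lambda/b^2\le4/\eta^2$. Otherwise $c\ge b/\sqrt2$, and the imaginary part gives $\lambda y/|\chi|\le\sqrt2/(\eta b)=\sqrt2\,\Gamma$. In both cases $\lambda y/|\chi|\le4\Gamma$.

If $y^2\le4\lambda$, then $\eta y\le4$ and \eqref{eq:symbol} follows. If $y^2>4\lambda$, the real part gives $|\chi|\ge y^2/4$. Then $\eta\lambda y^2/|\chi|\le4\eta\lambda\le16\Gamma$, and \eqref{eq:symbol} follows again.

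\emph{The case $\lambda s^2<1$.} Here $W_\lambda\le2/(\lambda s^2)$. Since $(1+\eta)^2\lambda<1$, we have $(\Im\xi)^2=\lambda-(1+\eta)^2\lambda^2/4\ge3\lambda/4$. From $v_j=\Im\xi^j/\Im\xi$ we get $h_j=\lambda\Im(\upsilon\xi^{j-1})/\Im\xi$ for $j\ge1$. Thus $h_1=(1+\eta)\lambda\le s\lambda$, and
\[
|h_{j+1}-h_j|\le\lambda|1-\xi|/\Im\xi\le2\lambda,\qquad j\ge1 .
\]
It follows that $\sum_{j=1}^s|h_j-h_{j-1}|\le3\lambda s$, and that $|h_j|\le3\lambda s$ for $j\le s$. The two quantities in \eqref{eq:gains} are therefore at most $6/\sqrt s$ and $6/s$. Since $1/s\le1/\eta\le\Gamma$, these are at most $6\sqrt\eta\,\Gamma$ and $6\Gamma$.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $m\ge2$, $|\xi|\le1$ and $A(\xi)=\frac1m\sum_{j=0}^{m-1}\xi^j$. Then $|A(\xi)|^2\big(1+m^2|1-\xi|^2/18\big)\le1$.
\end{lemma}

\begin{proof}
The left-hand side equals $|A(\xi)|^2+|1-\xi^m|^2/18$. This function is subharmonic, so we may assume $|\xi|=1$. Let $\epsilon_l=|1-\xi^l|^2$. Then $\epsilon_l+\epsilon_{m-l}\ge\epsilon_m/2$, and
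\[
1-|A(\xi)|^2=\frac1{m^2}\sum_{l=1}^{m-1}(m-l)\epsilon_l\ge\frac1{2m^2}\sum_{l=1}^{m-1}\min(l,m-l)(\epsilon_l+\epsilon_{m-l})\ge\frac{\lfloor m^2/4\rfloor}{4m^2}\,\epsilon_m\ge\frac{\epsilon_m}{18}.\qedhere
\]
\end{proof}

\section{Technical results for the multistep scheme}\label{app:B}

It is known that $A(\alpha)$-stable multistep methods of every order exist \cite{GS78}. We include a short construction of the form that we need.

\begin{lemma}\label{lem:P}
For every $p\ge1$ there is a real polynomial $P$ that satisfies \eqref{eq:P}.
\end{lemma}

\begin{proof}
For $n\ge1$ let
\[
B(\zeta)=\sum_{l=2}^p\frac{(1-\zeta)^{l-1}}l,\qquad\pi_n(\zeta)=1-\Big(1-\Big(\frac{1+\zeta}2\Big)^n\Big)^p,\qquad P=(1-\zeta)(1+B\pi_n).
\]
Since $\pi_n=1+O((1-\zeta)^p)$, we have $P=-\log\zeta+O((1-\zeta)^{p+1})$ near $\zeta=1$. This is the order condition.

On the closed unit disc, $|\pi_n|\le1+2^p$, and $\pi_n\to0$ uniformly outside every neighbourhood of $1$. As $B(1)=0$, we can choose $n$ so that $|B\pi_n|\le1/2$ on the disc. Then $|P|\ge|1-\zeta|/2$, and $|\arg P|\le\pi/2+\pi/6$ for $\zeta\ne1$. Therefore $|P+z|\ge(|P|+z)/2\ge(|1-\zeta|+z)/4$ for all $z\ge0$.
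\end{proof}

\end{document}
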